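# Calibration Guarantees for Segmentation without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration guarantees that count each pixel as a data point have so far required weakly dependent labels, although segmentation masks are strongly ordered. In this work we show that no mixing assumption is needed when the label field is attractive and each pixel carries some independent evidence about its own label. Given the image, every Lipschitz statistic of the mask then satisfies McDiarmid's inequality, with a constant that depends only on the strength of this evidence. This holds in every dimension, for interactions of any range and strength, and in particular at criticality and at phase coexistence. We deduce closed-form calibration bounds for arbitrary bins and fixed regions. For homogeneous hidden attractive Markov fields, one labelled image with $m$ pixels suffices to calibrate any network at rate $m^{-1/2}$. In the same model, calibrators that apply a single map to all images need order $m$ images to reach this accuracy. Without attractiveness, and for any number of classes, the worst-case root-mean-square calibration error of the Bayes predictor on one image with Gaussian noise has exact order $m^{-1/4}$.

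## 1 Introduction

A segmentation model is calibrated when its confidences agree with the frequencies of the labels it predicts. For independent data, histogram binning (Zadrozny & Elkan, 2001) achieves this with finite-sample guarantees (Gupta & Ramdas, 2021). Annotated images are scarce, however, and a guarantee based on fifty independent observations is weak. One would like the many pixels of each image to count as observations too.

Viti & Holler (2026) obtain such a guarantee from the coupling method of Chazottes et al. (2007). Their bound involves a matrix $\bar D$ recording the influence of one label on another under the least favourable values of the preceding labels. This matrix is unknown, and they approximate it with an autoregressive network. They also assume that the bins of other pixels say nothing further about a pixel's label once its own bin is known. They list the estimated bound, the worst case over configurations, this independence assumption, regional guarantees and multiple classes as open issues.

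The underlying difficulty is that the method needs correlations to decay. For Gibbs fields, Gaussian concentration implies uniqueness of the equilibrium state (Chazottes & Redig, 2022). It therefore fails in the ordered regime, which is the regime that produces coherent masks. For ferromagnets in arbitrary external fields, decay of correlations is known above the zero-field critical temperature (Ding et al., 2023). In the plane it is known at all temperatures for independent Gaussian fields (Ding & Xia, 2021; Aizenman et al., 2020). For hidden monotone fields, Rebeschini & van Handel (2015) show that uniqueness for the prior passes to the posterior. Recent results on image posteriors and on effective sample sizes also assume weak coupling or mixing (Lin et al., 2026; Young, 2026).

Let $\Omega$ be a set of $m$ pixels, $X$ an image and $Y\in\{0,1\}^\Omega$ its mask. Write $p_x(X)=\mathbb P(Y_x=1\mid X)$. A network $f$ and a partition $I_1,\dots,I_B$ of $[0,1]$ define the bins $\Omega_b(X)=\{x:f(X)_x\in I_b\}$. We use two notions of calibration. The first is that of Gupta & Ramdas (2021), applied to each pixel.

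**Definition 1.1** (Conditional calibration). A predictor $h$ fitted to calibration data is $(\varepsilon,\alpha)$-conditionally calibrated if, with probability at least $1-\alpha$ over these data, $|\mathbb E[Y_x\mid h(X)_x=r]-r|\le\varepsilon$ for all pixels $x$ and all values $r$ of $h(X)_x$.

**Definition 1.2** (Image-wise calibration error). For a predictor $h$,
$$\operatorname{Err}(h;X,Y)=\frac1m\sum_{b=1}^B\Big|\sum_{x\in\Omega_b(X)}\big(Y_x-h(X)_x\big)\Big|.$$

In the second notion, errors on different images cannot cancel.

**Our contribution.** We prove that observing the image restores Gaussian concentration for every attractive label field (Theorem 2.3). Suppose that pixel intensities are independent given the mask, and that their foreground and background laws are at total variation distance at least $\kappa$. The resulting bound is Hoeffding's bound for $\kappa^2m/4$ independent samples. To our knowledge, this is the first such inequality that is uniform over all ferromagnetic priors. We use it to bound the error of histogram binning, and then to build a calibrator that makes no assumption on the network and needs one labelled image (Theorem 4.1). Finally, we determine what remains true for arbitrary label fields (Theorem 5.1).

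The proof of the main inequality is short and joins two known ideas. The first is that in positively associated systems, linear statistics control other statistics (Lebowitz, 1972; Newman, 1980). This has been used to exclude glassy behaviour in random-field ferromagnets (Krzakala et al., 2010; Chatterjee, 2015). The second is that a noisy observation bounds the posterior fluctuations of each fixed linear statistic, whatever the prior (Guo et al., 2011; Eldan, 2020; El Alaoui & Montanari, 2022). We combine them at the level of exponential moments. This lets one fixed statistic, the area of the mask, control statistics chosen after seeing the image.

Section 2 states the inequality and Section 3 applies it to binning. Section 4 treats calibration from a single image, and Section 5 treats general label fields. All proofs are in Appendix A.

## 2 Concentration Inequality without Mixing

### 2.1 Attractive labels and local evidence

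A random vector is *associated* if any two coordinatewise nondecreasing functions of it have nonnegative covariance. We work under two assumptions.

**(A)** Given $X$, the mask $Y$ is almost surely associated.

**(B)** There are functions $T_x(X)$ and a number $\sigma>0$ such that
$$\mathbb E\exp\Big(\sum_x w_x\big(Y_x-T_x(X)\big)\Big)\le e^{\sigma^2\|w\|_2^2/2}\qquad\text{for all }w\in\mathbb R^\Omega .$$

A law $\mu$ on $\{0,1\}^\Omega$ is *attractive* if $\mu(y\vee y')\mu(y\wedge y')\ge\mu(y)\mu(y')$ for all $y,y'$, that is, if its energy is submodular. Examples are ferromagnetic pair interactions on any graph with any unary terms, their marginals, and hard constraints of the form $Y_x\le Y_{x'}$.

**Lemma 2.1** (Hidden attractive fields). *Let $Y$ have an attractive law. Given $Y$, let the intensities $X_x$ be independent, with laws $P_{x,Y_x}$. Then (A) holds. If $\|P_{x,1}-P_{x,0}\|_{\mathrm{TV}}\ge\kappa>0$ for all $x$, then (B) holds with $\sigma=1/(2\kappa)$. If $X_x$ is $Y_x$ plus $N(0,\sigma^2)$ noise, then (B) holds with that $\sigma$.*

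### 2.2 The area of the mask

For $c\in[0,\infty)^\Omega$, call a function of the mask *$c$-Lipschitz* if changing the label at $x$ changes its value by at most $c_x$. The weighted area $M(y)=\sum_xc_xy_x$ is the least concentrated such function, in the following sense.

**Lemma 2.2** (Area comparison). *Let $Y$ be associated, let $Y'$ be an independent copy, and let $g$ be $c$-Lipschitz. For all $\lambda\in\mathbb R$,*
$$\mathbb E\,e^{\lambda(g(Y)-g(Y'))}\le\mathbb E\,e^{\lambda(M(Y)-M(Y'))}.$$

### 2.3 Main Theorem

**Theorem 2.3** (Concentration given the image). *Assume (A) and fix $c$. Let $g(X,y)$ be $c$-Lipschitz in $y$, with arbitrary measurable dependence on $X$, and set $G=g(X,Y)-\mathbb E[g(X,Y)\mid X]$. For any statistic $T(X)$, the area error $D=M(Y)-T(X)$ satisfies*
$$\mathbb E G^2\le\mathbb E D^2,\qquad \mathbb E e^{\lambda G}\le\big(\mathbb E e^{2\lambda D}\,\mathbb E e^{-2\lambda D}\big)^{1/2}.\tag{1}$$
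*If (B) also holds, then $\mathbb Ee^{\lambda G}\le e^{2\lambda^2\sigma^2\|c\|_2^2}$, and for all $u>0$*
$$\boxed{\ \mathbb P(G\ge u)\le\exp\Big(-\frac{u^2}{8\sigma^2\|c\|_2^2}\Big).\ }\tag{2}$$
*The same bound holds for $-G$. The constant $8$ cannot be lowered.*

With $c_x=1/m$ and $\sigma=1/(2\kappa)$, we get $\mathbb P(|G|\ge\varepsilon)\le2e^{-\kappa^2m\varepsilon^2/2}$. A $512\times512$ image with $\kappa=1/2$ thus counts as $16{,}384$ independent samples. The theorem covers the label count in any bin of any network and the overlap with any predicted mask. It also covers nonlinear quantities, such as the perimeter or the number of components of a mask on a grid. Inequality (1) needs no model for the intensities, and $T$ may be the area predicted by the network.

The posterior is also stable under errors in the model. Let $W_1$ be the transport distance for the Hamming metric. Let $p_x^{(\delta)}(X)$ be the marginals of the posterior reweighted by $\exp(\delta\sum_xy_x)$.

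**Corollary 2.4** (Stability). *Let the joint law $Q$ of $(X,Y)$ satisfy (A) and (B).*

1. *For every $\delta>0$, $\ \mathbb E_Q\sum_x\big(p^{(\delta)}_x-p^{(-\delta)}_x\big)\le8\sigma^2\delta m$.*
2. *For every joint law $P\ll Q$, $\ \mathbb E_P\,W_1\big(P(\cdot\mid X),Q(\cdot\mid X)\big)\le\sigma\sqrt{8m\,\mathrm{KL}(P\|Q)}$.*

In part 2, only the model $Q$ has to satisfy our assumptions. If its excess log-loss per pixel for $(X,Y)$ is $\tau$, then its predicted probabilities have mean absolute error at most $\sigma\sqrt{8\tau}$ relative to the true posterior.

The coupling matrix cannot yield these results.

**Example 2.5.** A fair coin decides whether the labels are i.i.d. Bernoulli$(2/3)$ or i.i.d. Bernoulli$(1/3)$. Each $X_x$ is $Y_x$ flipped with probability $1/4$. Lemma 2.1 applies with $\sigma=1$. Yet for every image and every ordering of the pixels, the posterior has $\bar D_{i,j}\ge1/13$ whenever $(m+1)/2\le i<j$. For large $m$, the inequality of Viti & Holler (2026) for the mean label under this posterior is vacuous, while (2) gives $2e^{-m\varepsilon^2/8}$.

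## 3 Calibration Guarantees

### 3.1 Bins and regions

Let $(X^{(i)},Y^{(i)})_{i\le n}$ be independent images satisfying (A) and (B), and fix a region $A\subseteq\Omega$. The bins $\Omega_b^{(i)}$ may depend on all $n$ images, though not on their masks. In particular, no separate sample is needed to choose quantiles. Put
$$E_b=\sum_{i=1}^n\ \sum_{x\in\Omega_b^{(i)}\cap A}\big(Y_x^{(i)}-p_x(X^{(i)})\big).$$

**Theorem 3.1** (Uniform bound over bins in a region). *Each of the following holds with probability at least $1-\alpha$:*
$$\max_b|E_b|\le\sigma\sqrt{8n|A|\log(2B/\alpha)},\qquad \sum_b|E_b|\le\sigma\sqrt{8n|A|\,\big(B\log2+\log(1/\alpha)\big)}.$$

For $n=1$ and $A=\Omega$, this gives $\operatorname{Err}(p;X,Y)=O(\sigma\sqrt{B/m})$, the rate for independent pixels. It is a spatial counterpart of Dawid's (1982) theorem that a Bayesian forecaster is calibrated. Here the forecaster receives no labels as feedback.

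### 3.2 Pooled histogram binning

Fix the intervals $I_b$. Let $N_b$ be the number of calibration pixels in bin $b$ and $\hat\pi_b$ their mean label. Pooled binning outputs $h(X)_x=\hat\pi_b$ on $\Omega_b(X)$.

**Theorem 3.2** (Conditional calibration). *Assume (A) and (B). Suppose there are numbers $\pi_b$ with $|p_x(X)-\pi_b|\le\rho$ whenever $x\in\Omega_b(X)$. Then pooled binning is $(\varepsilon,\alpha)$-conditionally calibrated with the data-dependent tolerance*
$$\varepsilon=2\rho+\frac{\sigma\sqrt{8nm\log(2B/\alpha)}}{\min_bN_b}.$$

The hypothesis on $p_x$ says that the bin nearly summarizes what the image reveals about the label. It plays the role of the independence assumption of Viti & Holler (2026), but it conditions on the whole image. Some such hypothesis is unavoidable for a calibrator that applies the same map to every image.

**Proposition 3.3** (Limit of pooling). *Take the Ising prior on a square torus of even side, with a fixed large inverse temperature and an unknown field of size at most $1/m$. Observe it through any fixed channel, and let $f$ be constant. For every calibrator $h(X)_x=\varphi(f(X)_x)$, with $\varphi$ fitted on $n$ labelled images, there is a field for which the calibration error is at least $c/\sqrt n$ with probability at least $1/4$. The constant $c>0$ does not depend on $n$ or $m$.*

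## 4 Calibration from a Single Image

We avoid this obstruction by letting the value assigned to a bin depend on the test image. Let $\Omega$ be a $\Delta$-regular graph, such as a periodic grid in any dimension, with ordered neighbour lists $N(x)$. We assume the following.

- The labels satisfy $\mathbb P(Y_x=1\mid Y_{\Omega\setminus x})=\gamma(Y_{N(x)})$, where $\gamma$ is nondecreasing with values in $[\eta,1-\eta]$ and $\eta>0$.
- Given $Y$, the intensities $X_x\in\{1,\dots,q\}$ are independent with laws $W(\cdot\mid Y_x)\ge\eta$. These two laws are at total variation distance $\kappa>0$.

None of $\gamma,W,\eta,\kappa$ is known to the calibrator. Every finite inverse temperature is allowed, so the calibration image and the test image may lie in different phases.

The calibrator first estimates the local rule
$$\theta(s,z)=\mathbb P(Y_x=1\mid Y_{N(x)}=s,\ X_x=z)$$
by the coding method of Besag (1974). It then propagates the confidence intervals with two monotone chains, in the manner of Propp & Wilson (1996).

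**Algorithm 1** (Image-adaptive binning). *Input:* $n\ge1$ labelled images, a level $\alpha$, a network $f$ and a test image $X$. Set $\Lambda=\log(2^{\Delta+2}q/\alpha)$.

1. Choose a maximal set $I\subseteq\Omega$ of pixels whose closed neighbourhoods are disjoint.
2. For each $(s,z)$, let $n_{s,z}$ count the calibration pixels in $I$ with neighbour labels $s$ and intensity $z$. Let $\hat\theta(s,z)$ be their mean label and $r_{s,z}=\sqrt{\Lambda/(2n_{s,z})}$. For an empty cell, take $\hat\theta=0$ and $r=\infty$.
3. Define the nondecreasing envelopes
$$\theta^+(s,z)=1\wedge\min_{s'\ge s}\big(\hat\theta(s',z)+r_{s',z}\big),\qquad\theta^-(s,z)=0\vee\max_{s'\le s}\big(\hat\theta(s',z)-r_{s',z}\big).$$
4. Consider the chain that repeatedly picks a uniform pixel $x$ and redraws $y_x$ as Bernoulli$(\theta^\pm(y_{N(x)},X_x))$. Start it from all ones for $\theta^+$ and from all zeros for $\theta^-$. Let $p_x^\pm(X)$ be its limiting marginals.
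5. On each bin $\Omega_b(X)$, let $h(X)$ be the average of $(p^+_x+p^-_x)/2$ over that bin. Report the width $w(X)=m^{-1}\sum_x(p_x^+-p_x^-)$.

**Theorem 4.1** (One image suffices). *With probability at least $1-\alpha$ over the calibration data, the following hold for every network $f$. Probabilities and expectations below refer to a fresh pair $(X,Y)$.*

1. *For every image and every pixel, $p_x^-(X)\le p_x(X)\le p_x^+(X)$.*
2. *The intervals are short:*
$$\mathbb E\,w(X)\le\frac{16}{\eta^2\kappa^2}\sqrt{\frac{(\Delta^2+1)\,\Lambda}{\eta^{\Delta+1}\,nm}}.$$
3. *For an independent uniform pixel $U$,*
$$\mathbb E\,\big|\mathbb E[Y_U\mid h(X)_U]-h(X)_U\big|\le\tfrac12\,\mathbb E\,w(X).$$
4. *For every $\alpha'\in(0,1)$, with probability at least $1-\alpha'$,*
$$\operatorname{Err}(h;X,Y)\le\frac{w(X)}2+\sqrt{\frac{2\big(B\log2+\log(1/\alpha')\big)}{\kappa^2m}}.$$

The main assertion is part 2. At phase coexistence, an error of order $m^{-1/2}$ in the parameters can move the marginals of the prior by a constant. The same error moves the marginals of the posterior by only $O(m^{-1/2})$ on average.

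## 5 Label Fields That Are Not Attractive

We now allow $K$ classes and any law for the mask. Encode $Y_x$ as a standard basis vector of $\mathbb R^K$, and let $X=Y+\sigma\xi$ with $\xi$ standard Gaussian. Put $p_x=\mathbb E[Y_x\mid X]$. For an $L$-Lipschitz map $\varphi$ from the simplex to the Euclidean unit ball of $\mathbb R^K$, such as a soft bin, the calibration residual on one image is
$$R_\varphi=\frac1m\sum_x\langle\varphi(p_x),\,Y_x-p_x\rangle .$$

**Theorem 5.1** (Arbitrary dependence).

1. *For every law of $Y$,*
$$\mathbb ER_\varphi^2\le\frac{\sigma^2}{m}+L^2\sigma^2\sqrt{\frac K{2m}}.$$
2. *For every law of $Y$, the average of $\mathbb ER_\varphi^2$ over $\sigma^2\in[s_0,2s_0]$ is at most $(2+4L^2)s_0/m$.*
3. *Let $K=2$ and $\varphi(p)=p$. For all large $m$, there are a law of $Y$ and a noise level $\sigma^2=1+O(m^{-1/2})$ with $\mathbb ER_\varphi^2\ge c/\sqrt m$, where $c>0$ is universal.*

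In mean square, an image is therefore always worth at least order $\sqrt m$ samples for this purpose, and it can be worth no more. In particular, assumption (A) cannot be removed from Theorem 2.3.

Part 2 uses the averaging argument behind pinning lemmas (Eldan, 2020). Part 1 uses a bound on the Frobenius norm of the posterior covariance. A bound of this kind, obtained by Gaussian integration by parts, appears in *Distribution-Free Regularity Bounds for Diffusion Models* (2026). We prove the version we need and claim no novelty for that step.

## 6 Conclusions and Limitations

Pixels can count as independent samples even when the labels have long-range order. For attractive fields, the evidence in the image fixes the area of the mask up to $O(\sqrt m)$, and the area controls every other Lipschitz statistic. This removes the coupling matrix from the calibration bounds and gives regional guarantees. For homogeneous hidden attractive Markov fields, it also removes all assumptions on the network.

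The results have four main limitations. First, assumption (B) excludes frequent ambiguity about whole objects, such as annotators disagreeing on whether a lesion is present. It is necessary up to a factor of two in $\sigma$, since Theorem 2.3 for linear $g$ gives (B) with $T=p$. Second, we do not bound the running time of step 4 of Algorithm 1, although the marginals after any finite number of updates already give valid intervals. Third, the constant in Theorem 4.1 grows exponentially with the degree. Fourth, the multi-class result covers only the Bayes predictor under Gaussian noise.

## A Proofs

### A.1 Proof of Lemma 2.1

The posterior is the prior multiplied by one factor for each pixel. Such factors contribute equally to the two sides of the lattice inequality, so the posterior is attractive. Attractive laws are associated (Fortuin et al., 1971), which proves (A).

Choose sets $S_x$ with $\kappa_x:=P_{x,1}(S_x)-P_{x,0}(S_x)\ge\kappa$, and put
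$$T_x=\frac{\mathbf 1\{X_x\in S_x\}-P_{x,0}(S_x)}{\kappa_x}.$$
Given $Y$, the variables $Y_x-T_x$ are independent and centred, and each has range at most $1/\kappa$. Hoeffding's lemma gives (B) with $\sigma^2=1/(4\kappa^2)$. For Gaussian noise, take $T_x=X_x$. ∎

### A.2 Proof of Lemma 2.2

Both sides are even in $\lambda$, so let $\lambda\ge0$. Since $g$ is $c$-Lipschitz, the functions $U=(M+g)/2$ and $V=(M-g)/2$ are nondecreasing. We have $g=U-V$ and $M=U+V$.

Association, applied to one nondecreasing and one nonincreasing factor, gives
$$\mathbb Ee^{\lambda g}\le\mathbb Ee^{\lambda U}\,\mathbb Ee^{-\lambda V},\qquad\mathbb Ee^{-\lambda g}\le\mathbb Ee^{-\lambda U}\,\mathbb Ee^{\lambda V}.$$
Applied to two factors that are monotone in the same direction, it gives
$$\mathbb Ee^{\lambda U}\,\mathbb Ee^{\lambda V}\le\mathbb Ee^{\lambda M},\qquad\mathbb Ee^{-\lambda U}\,\mathbb Ee^{-\lambda V}\le\mathbb Ee^{-\lambda M}.$$
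Multiplying the first pair and regrouping yields $\mathbb Ee^{\lambda g}\,\mathbb Ee^{-\lambda g}\le\mathbb Ee^{\lambda M}\,\mathbb Ee^{-\lambda M}$, which is the claim. ∎

### A.3 Proof of Theorem 2.3

Given $X$, draw $Y'$ from the posterior, independently of $Y$. Then $(X,Y')$ has the same law as $(X,Y)$. Hence $D'=M(Y')-T(X)$ has the same law as $D$, and $M(Y)-M(Y')=D-D'$.

Apply Jensen's inequality, then Lemma 2.2 conditionally on $X$, then Cauchy–Schwarz:
$$\mathbb Ee^{\lambda G}\le\mathbb Ee^{\lambda(g(X,Y)-g(X,Y'))}\le\mathbb Ee^{\lambda(M(Y)-M(Y'))}\le\big(\mathbb Ee^{2\lambda D}\,\mathbb Ee^{-2\lambda D}\big)^{1/2}.\tag{3}$$
Comparing the terms of order $\lambda^2$ in Lemma 2.2 gives $\operatorname{Var}(g\mid X)\le\operatorname{Var}(M\mid X)$. The conditional mean minimizes squared error, so $\mathbb E\operatorname{Var}(M\mid X)\le\mathbb ED^2$. This proves (1).

Under (B), take $T=\sum_xc_xT_x$. The right side of (3) is then at most $e^{2\lambda^2\sigma^2\|c\|_2^2}$. Markov's inequality with $\lambda=u/(4\sigma^2\|c\|_2^2)$ gives (2).

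For optimality, let $Y$ be all zeros or all ones with equal probability. This law is attractive. Add Gaussian noise of variance $\sigma^2$ and take $g=\sum_xY_x$, so that $\|c\|_2^2=m$. Given that $Y$ is all ones, the posterior log-odds $\ell$ have law $N(m/(2\sigma^2),m/\sigma^2)$, and $G=m/(1+e^\ell)$. If $\ell\le-\log m$, then $G\ge m-1$. Therefore
$$\mathbb P(G\ge m-1)\ge\exp\big(-(1+o(1))\,m/(8\sigma^2)\big).\qquad∎$$

### A.4 Proof of Corollary 2.4

Take $c\equiv1$ and let $\Psi(\lambda)=\log\mathbb E[e^{\lambda(M(Y)-M(Y'))}\mid X]$. This function is convex and nonnegative. By Jensen's inequality and (3), $\mathbb E\Psi(\lambda)\le2\lambda^2\sigma^2m$. Differentiation and convexity give
$$\sum_x\big(p_x^{(\delta)}-p_x^{(-\delta)}\big)=\Psi'(\delta)\le\frac{\Psi(2\delta)-\Psi(\delta)}\delta\le\frac{\Psi(2\delta)}\delta .$$
Taking expectations proves part 1.

For part 2, let $g(X,\cdot)$ attain the dual formula for $W_1$. It can be chosen measurably among the finitely many vertices of the polytope of $1$-Lipschitz functions that vanish at the zero mask. With $G=g-\mathbb E_Q[g\mid X]$, the left side of the claim is $\mathbb E_PG$. The entropy inequality and Theorem 2.3 give
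$$\lambda\,\mathbb E_PG\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^{\lambda G}\le\mathrm{KL}(P\|Q)+2\lambda^2\sigma^2m .$$
Optimize over $\lambda>0$. ∎

### A.5 Verification of Example 2.5

A mask with $k$ ones has prior weight proportional to $2^k+2^{m-k}$. This is log-convex in $k$, so the prior is attractive. Also $\kappa=1/2$.

Recall that $\bar D_{i,j}$ is at least the change in the conditional mean of $Y_j$ caused by switching $Y_i$, for any values of the preceding labels. Suppose these labels contain $k$ ones. Given them and $X_{>i}$, the log-odds of the coin are $(2k-i+1)\log2+\ell$, where $|\ell|\le(m-i)\log2$. If $i-1\ge m-i$, some $k$ puts the total in $[-\log2,\log2]$.

Switching $Y_i$ then changes the probability of the coin by at least $4/5-1/2=3/10$. Given $X_j$, switching the coin changes the probability of $Y_j=1$ by $9/35$. Hence $\bar D_{i,j}\ge27/350>1/13$.

Thus order $m$ rows of $\bar D$ have sums of order $m$. All conditional label probabilities lie in $[1/7,6/7]$, so the variance parameter $S$ of Viti & Holler (2026) has order $m$. Their tail bound is at least $2e^{-\varepsilon^2/(2S)}$, which exceeds $1$ for $\varepsilon\le1$ and large $m$. ∎

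### A.6 Proofs of the Calibration Theorems

*Proof of Theorem 3.1.* Regard the $n$ images as a single image. A union of independent associated vectors is associated (Esary et al., 1967), so (A) is preserved. Assumption (B) is preserved with the same $\sigma$.

Let $c$ be the indicator of the $n$ copies of $A$. Each $\pm E_b$, and each sum $\sum_b\pm E_b$, is $c$-Lipschitz in the labels and has conditional mean zero. Apply (2) with a union bound over the $2B$ functions of the first kind, or over the $2^B$ functions of the second kind. ∎

*Proof of Theorem 3.2.* Take $A=\Omega$. The hypothesis gives $|\hat\pi_b-\pi_b|\le\rho+|E_b|/N_b$. For a fresh image it also gives $|\mathbb E[Y_x\mid x\in\Omega_b(X)]-\pi_b|\le\rho$. On the first event of Theorem 3.1, every bin is therefore calibrated within $\varepsilon$. Conditioning on $h(X)_x=r$ averages over the bins with $\hat\pi_b=r$, which preserves the bound. ∎

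*Proof of Proposition 3.3.* Let $S=\sum_x(2Y_x-1)$, and let $P_t$ be the zero-field law reweighted by $e^{tS}$. At sufficiently low temperature, the Ising model on an even torus has long-range order: $\mathbb E_0S^2\ge c_0m^2$, with $c_0>0$ independent of the side length (Friedli & Velenik, 2017, Chapter 10).

Put $a=1/(2\sqrt n)$ and $t=a/m$. By spin symmetry,
$$\mathbb E_tS=-\mathbb E_{-t}S=\frac{\mathbb E_0[S\sinh tS]}{\mathbb E_0\cosh tS}\ge\frac{c_0am}2.$$
By translation invariance, the values of $\mathbb EY_x$ under $P_t$ and $P_{-t}$ differ by at least $c_0a/2$.

The derivative of $\mathbb E_tS$ in $t$ is a variance, and is at most $m^2$. Hence $\mathrm{KL}(P_t\|P_{-t})=2t\,\mathbb E_tS\le2a^2$. The intensities add no divergence, because the channel is the same. By Pinsker's inequality, the two laws of the calibration data are within total variation $1/2$.

The calibrator outputs a single number, and its error is the distance from that number to $\mathbb EY_x$. Under one of the two laws, this distance is at least $c_0a/4$ with probability at least $1/4$. ∎

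### A.7 Proof of Theorem 4.1

The prior is strictly positive and its single-site conditional probabilities are nondecreasing, so it is attractive. Lemma 2.1 gives (A) and (B) with $\sigma=1/(2\kappa)$. By Bayes' formula, $\mathbb P(Y_x=1\mid Y_{\Omega\setminus x},X)=\theta(Y_{N(x)},X_x)$, where
$$\theta(s,z)=\frac{\gamma(s)W(z\mid1)}{\gamma(s)W(z\mid1)+(1-\gamma(s))W(z\mid0)}\in[\eta^2,1-\eta^2].$$
This function is nondecreasing in $s$.

*Step 1: envelopes.* Condition on all calibration intensities and on all labels outside $I$. No two pixels of $I$ are adjacent, so the remaining labels are independent, with parameters given by $\theta$. The counts $n_{s,z}$ are fixed by the conditioning. By Hoeffding's inequality, outside an event of probability $2\cdot2^\Delta q\,e^{-\Lambda}=\alpha/2$, every cell satisfies $|\hat\theta-\theta|\le r_{s,z}$. Monotonicity of $\theta$ then gives
$$\theta(s,z)-2r_{s,z}\le\theta^-(s,z)\le\theta(s,z)\le\theta^+(s,z)\le\theta(s,z)+2r_{s,z}.\tag{4}$$

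*Step 2: validity.* Couple chains by using the same pixel and the same uniform variable at each update. Chains with ordered, nondecreasing rules and ordered initial states remain ordered. In particular, the marginals of a chain started from all ones decrease in time, and those from all zeros increase. The limits $p^\pm$ therefore exist.

The chain with rule $\theta$, started from the posterior, is stationary. By (4), it lies between the two chains of the algorithm at all times. This proves part 1.

*Step 3: cell counts.* Put
$$N_0=\frac{nm\,\eta^{\Delta+1}}{\Delta^2+1},\qquad r=\sqrt{\Lambda/N_0},\qquad\delta=8r/\eta^2.$$
Part 2 states that $\mathbb Ew\le2\delta/\kappa^2$, which is trivial if $\delta>1$. Assume $\delta\le1$, so that $N_0\ge8\Lambda$.

Balls of radius two have at most $\Delta^2+1$ pixels, so maximality gives $|I|\ge m/(\Delta^2+1)$. Visit the disjoint closed neighbourhoods in turn. In each, reveal the $\Delta$ neighbour labels and then the central intensity. Given everything revealed earlier, each of these variables takes any prescribed value with probability at least $\eta$.

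Thus $n_{s,z}$ dominates a binomial variable with mean at least $N_0$, and
$$\mathbb P(n_{s,z}<N_0/2)\le e^{-N_0/8}\le e^{-\Lambda}.$$
Outside a further event of probability $\alpha/4$, all cells have $r_{s,z}\le r$.

*Step 4: width.* The posterior reweighted by $e^{\delta\sum y_x}$ has the nondecreasing single-site rule $\theta^{(\delta)}=\theta e^\delta/(1-\theta+\theta e^\delta)$. Since $\delta\le1$ and $\eta\le1/2$,
$$\theta^{(\delta)}-\theta\ge\theta(1-\theta)(1-e^{-\delta})\ge\eta^2\delta/4=2r.$$
Likewise, $\theta-\theta^{(-\delta)}\ge2r$. By (4), $\theta^{(-\delta)}\le\theta^-$ and $\theta^+\le\theta^{(\delta)}$.

The chains with rules $\theta^{(\pm\delta)}$ are irreducible and aperiodic, and they converge to the reweighted posteriors. The coupling of Step 2 gives $p^{(-\delta)}\le p^-$ and $p^+\le p^{(\delta)}$ for every image. Corollary 2.4 now yields $\mathbb Ew\le8\sigma^2\delta=2\delta/\kappa^2$.

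*Step 5: calibration.* By part 1 and the definition of $h$,
$$\frac1m\sum_b\Big|\sum_{x\in\Omega_b(X)}\big(p_x(X)-h(X)_x\big)\Big|\le\frac{w(X)}2.\tag{5}$$
Given $X$ and the bin containing $U$, the value $h(X)_U$ is fixed, and the mean of $Y_U$ is the average of $p_x$ over that bin. Part 3 follows from (5) and Jensen's inequality. Part 4 follows from (5) and Theorem 3.1 applied to the test image. ∎

### A.8 Proof of Theorem 5.1

Write $s=\sigma^2$ and $\Gamma=\operatorname{Cov}(Y\mid X)$. Differentiating Bayes' formula shows that the Jacobian of $p$ is $\nabla p=\Gamma/s$.

We use the second-order Stein identity (Bellec & Zhang, 2021). If $X=y+\sqrt s\,\xi$ and $v$ is a Lipschitz vector field, then
$$\mathbb E\big(\sqrt s\,\langle v(X),\xi\rangle-s\operatorname{div}v(X)\big)^2=s\,\mathbb E\|v\|_2^2+s^2\,\mathbb E\operatorname{tr}\big((\nabla v)^2\big).\tag{6}$$

*Parts 1 and 2.* Take $v_x=\varphi(p_x)$. Up to a function of $X$, the variable $\langle v,Y\rangle$ is the negative of the expression squared in (6). Also $\|v\|_2^2\le m$ and $\|\nabla v\|_F\le L\|\Gamma\|_F/s$. Therefore
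$$m^2\,\mathbb ER_\varphi^2=\mathbb E\operatorname{Var}(\langle v,Y\rangle\mid X)\le sm+L^2\,\mathbb E\|\Gamma\|_F^2.\tag{7}$$

Keep the function $p$ fixed, and let $\mathcal R(t)=\mathbb E\|Y-p(Y+\sqrt t\,\xi)\|_2^2$. If $\xi'$ is independent Gaussian noise, then $Y-p(X)$ is orthogonal to all functions of $(X,\xi')$. Hence
$$\mathcal R(s+\epsilon)-\mathcal R(s)=\mathbb E\|p(X+\sqrt\epsilon\,\xi')-p(X)\|_2^2,$$
and so $\mathcal R'(s)=\mathbb E\|\Gamma\|_F^2/s^2$. Differentiating the Gaussian density instead gives
$$\mathcal R'(s)=\frac1{2s}\operatorname{Cov}\big(\|Y-p\|_2^2,\|\xi\|_2^2\big)\le\frac{m\sqrt{2mK}}{2s},$$
because $\|Y-p\|_2^2\in[0,2m]$. Thus $\mathbb E\|\Gamma\|_F^2\le s\,m^{3/2}\sqrt{K/2}$, and (7) gives part 1.

The Bayes risk $\operatorname{mmse}(t)$ is differentiable, lies below $\mathcal R(t)$, and equals it at $t=s$. Consequently
$$\operatorname{mmse}'(s)=\mathbb E\|\Gamma\|_F^2/s^2.\tag{8}$$
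Since $0\le\operatorname{mmse}\le m$, the average of $\mathbb E\|\Gamma\|_F^2$ over $[s_0,2s_0]$ is at most $4s_0m$. With (7), this gives part 2.

*Part 3.* Put $V_x=Y_{x,1}-Y_{x,2}\in\{\pm1\}$ and $Z_x=X_{x,1}-X_{x,2}$. Then $Z$ is sufficient and has the form $V+\sqrt s\,\xi$, now with $s=2\sigma^2$. From here on, $\Gamma$ and $\operatorname{mmse}$ refer to this channel, for which (8) holds by the same proof. With $a=\mathbb E[V\mid Z]$, we have $R_\varphi=\langle a,V-a\rangle/(2m)$.

Let $H=\sqrt s\,\langle a,\xi\rangle-\operatorname{tr}\Gamma$. By (6), $\mathbb EH^2\ge\mathbb E\|\Gamma\|_F^2$. Using $\operatorname{tr}\Gamma=m-\|a\|_2^2$, we find
$$\mathbb E[H\mid Z]=\langle a,Z\rangle-m=\mathbb E\big[\sqrt s\,\langle V,\xi\rangle\mid Z\big],\qquad H-\mathbb E[H\mid Z]=-\langle a,V-a\rangle .$$
The first of these variables has second moment at most $sm$. Hence
$$4m^2\,\mathbb ER_\varphi^2\ge\mathbb E\|\Gamma\|_F^2-sm.\tag{9}$$

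By (8), it remains to find a prior whose Bayes risk rises by order $m$ in a window of length $O(m^{-1/2})$. We use Shannon's random coding argument and Wolfowitz's converse.

Let $q_s$ be the output density for a uniform $\pm1$ input. Let $i_s(v,z)$ be the logarithm of the ratio of the $N(v,s)$ density to $q_s$. For any fixed input word, $\mathcal I=\sum_xi_s(V_x,Z_x)$ is a sum of i.i.d. terms. Their mean is the channel capacity $C(s)$, and their variance is bounded for $s\in[1,3]$. The function $C$ is smooth, with $C'(2)<0$ and $C(2)<\log2$.

Draw $N=\lceil e^{mC(2)}\rceil$ independent uniform words, and let $V$ be the word with a uniformly chosen index. The probabilities below include the choice of the code. Choose $\rho\in(0,1/2)$ with binary entropy less than $\log2-C(2)$, and put $\epsilon=\rho/16$. Set $s_\pm=2\pm A_0/\sqrt m$. We take the constant $A_0$ large, and then $m$ large.

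At $s_-$, decode to the unique word whose score $\sum_xi_s$ exceeds $\log N+\sqrt m$, and output an arbitrary word if there is no unique such word. For an independent uniform word, the exponential of the score has mean one. By Markov's and Chebyshev's inequalities, the error probability is at most
$$\mathbb P(\mathcal I\le\log N+\sqrt m)+e^{-\sqrt m}\le\epsilon .$$
The code average of $\operatorname{mmse}(s_-)$ is therefore at most $4\epsilon m$.

At $s_+$, the density of the output given the input is at most $Ne^{-\sqrt m}q_s^{\otimes m}$ on the event $\mathcal I<\log N-\sqrt m$. Summing over the $N$ indices shows that any randomized decoder is correct with probability at most
$$\mathbb P(\mathcal I\ge\log N-\sqrt m)+e^{-\sqrt m}\le\epsilon .$$
This applies to an index drawn from the posterior; let $V'$ be its word. By a union bound and the choice of $\rho$, the probability that another word lies within Hamming distance $\rho m$ of $V$ is at most $\epsilon$. The code average of $\operatorname{mmse}(s_+)$ is therefore
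$$\tfrac12\,\mathbb E\|V-V'\|_2^2\ge2\rho m(1-2\epsilon).$$

Hence some code has $\operatorname{mmse}(s_+)-\operatorname{mmse}(s_-)\ge\rho m$. By (8) and the mean value theorem, some $s\in[s_-,s_+]$ has $\mathbb E\|\Gamma\|_F^2\ge\rho m^{3/2}/(2A_0)$. Inequality (9) gives $\mathbb ER_\varphi^2\ge c/\sqrt m$ for all large $m$. ∎
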